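\documentclass[a4paper,oneside,notitlepage,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}

\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\sm}{\smallsetminus}

\begin{document}

\title{Query lower bounds for simulations of infinitely divisible multivariate gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
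\maketitle

\begin{abstract}
A multivariate gamma distribution on $\mathbb{R}^n$ has Laplace transform $P^{-\lambda}$, where $P$ is affine in each variable. Bernardoff and Puig simulate infinitely divisible distributions of this kind for $n\leqslant4$ and in the Markovian case. We bound the cost of any extension to all dimensions that accesses $P$ through queries. A query returns exactly a value or a mixed partial derivative of $P$ at any complex point, or one coefficient of the infinite divisibility criterion. For a fixed total variation error and a fixed bound on the dependence between the coordinates, the number of queries needed is $\exp\{\Theta(n\min(\lambda,1/\lambda))\}$, up to factors polynomial in $n$. In particular, it is exponential in $n$ for every fixed $\lambda>0$, however weak the permitted dependence. The matching upper bounds count queries only, not arithmetic operations.
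\end{abstract}

\noindent\textbf{KEY WORDS:} Infinite divisibility, Laplace transform, query complexity, random vector generation

\noindent\textbf{MSC:} 60E07, 60E10, 65C10, 68Q17

\section{Introduction}

Our purpose is to determine how far the simulation algorithms of Bernardoff and Puig \cite{BP} can be carried as the dimension grows. We keep most of their notation. Let $[n]=\{1,\ldots,n\}$. For $T\subset[n]$, let $\overline T=[n]\sm T$, $\theta^T=\prod_{i\in T}\theta_i$ and $\partial^T=\prod_{i\in T}\partial/\partial\theta_i$. We write $\one_T$ for the indicator vector of $T$, $\one$ for the vector of ones, and $[z^\alpha]f$ for the coefficient of $z^\alpha$ in a power series $f$.

Let $P(\theta)=\sum_{T\subset[n]}p_T\theta^T$ be an \emph{affine} polynomial with $p_\varnothing=1$, and let $\lambda>0$. The \emph{multivariate gamma distribution} (mgd) $\bg_{(P,\lambda)}$ is the law with Laplace transform (Lt) $P^{-\lambda}$, when such a law exists. The univariate gamma law with scale $p$ and shape $\lambda$ is $\gamma_{(p,\lambda)}$, and the Poisson law with mean $\mu$ is $\mathcal P(\mu)$. If $p_{[n]}\neq0$, put
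\begin{equation}
\tp_T=-\frac{p_{\overline T}}{p_{[n]}},\qquad a_i=-\tp_i,\qquad
\tb_S=\sum_{k=1}^{|S|}(k-1)!\sum_{\mathcal T\in\Pi_S^k}\prod_{T\in\mathcal T}\tp_T,
\label{bS}
\end{equation}
where $\Pi^k_S$ is the set of partitions of $S$ into $k$ blocks. Bernardoff \cite{B06} proved the following criterion.

\begin{theorem}
An mgd with $p_1,\ldots,p_n>0$ and $p_{[n]}>0$ is infinitely divisible if and only if $a_i>0$ for all $i$ and $\tb_S\geqslant0$ whenever $|S|\geqslant2$.
\end{theorem}

Accordingly, let $\I_n$ be the class of $P$ such that all $p_T$ are positive and $\tb_S\geqslant0$ for $|S|\geqslant2$. For these $P$, the mgd exists for every $\lambda>0$ (Proposition \ref{mixture}). For $\kappa>1$, let
\[
\I_n(\kappa)=\{P\in\I_n:\ a_ip_i\leqslant\kappa\text{ for all }i\in[n]\}.
\]
The number $\kappa$ limits the dependence. For $n=2$ we have $a_ip_i=1/(1-\rho_{1,2})$, where $\rho_{1,2}$ is the correlation coefficient. In any dimension, all correlations on $\I_n(\kappa)$ are at most $1-1/\kappa$.

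Starting from the conditional Lt given the first coordinate, \cite{BP} obtains exact algorithms for $n\leqslant4$. They use $6$ Poisson and $5$ gamma variables for $n=3$, and $49$ Poisson and $15$ gamma variables for $n=4$. The authors stop there because the computations grow quickly, and turn to the Markovian case, where $2n-1$ coefficients of $P$ suffice. One may hope that another method would simulate every infinitely divisible mgd from a moderate number of the quantities that they use. The following definition makes this precise.

\begin{definition}
A \emph{query} to $P$ returns the exact value of either
\begin{enumerate}
\item[\emph{(i)}] $\partial^TP(\theta)$, for a chosen $T\subset[n]$ and a chosen $\theta\in\mathbb C^n$, or
\item[\emph{(ii)}] $\tb_S$, for a chosen $S\subset[n]$ with $|S|\geqslant2$.
\end{enumerate}
An \emph{algorithm} knows $n,\lambda,\kappa$, makes adaptive and possibly random queries, and outputs a vector of $\mathbb R^n$. All measurable computations and all random variables are free. Its \emph{error} is the supremum over $P\in\I_n(\kappa)$ of the total variation distance $\dtv\in[0,1]$ between the law of the output and $\bg_{(P,\lambda)}$. We denote by $\mathcal Q_{\kappa,\varepsilon}(n,\lambda)$ the least $q$ such that some algorithm with error at most $\varepsilon$ always makes at most $q$ queries.
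\end{definition}

A coefficient $p_T$, or a value of the Lt on $[0,\infty)^n$, costs one query. Once the $a_i$ are known, a bounded number of queries gives any of the numbers $\tp_T$, $r_T$, $\tb_S$, $S_T(\theta)$ of \cite{BP}, or a value of the conditional Lt given the first coordinate. Reading all of $P$ takes $2^n-1$ queries. Our main result is the following.

\begin{theorem}
\label{main}
Let $\kappa>1$ and $0<\varepsilon<1$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that for all $n\geqslant2$ and all $\lambda>0$,
\begin{equation}
n^{-C}e^{\,c\,n\min(\lambda,1/\lambda)}\leqslant\mathcal Q_{\kappa,\varepsilon}(n,\lambda)\leqslant n^{C}e^{\,C\,n\min(\lambda,1/\lambda)}.
\label{mainbound}
\end{equation}
\end{theorem}

Thus polynomially many queries suffice on $\I_n(\kappa)$ if and only if $\min(\lambda,1/\lambda)=O(n^{-1}\log n)$. For a fixed shape, such as the value $\lambda=2$ used in the simulations of \cite{BP}, the cost is $2^{\Theta(n)}$, both on $\I_n(\kappa)$ and on all of $\I_n$. This remains true if we accept an error of $0.99$ and know that no correlation exceeds $0.01$.

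Simulation from a transform is classical in dimension one, see \cite{Devroye,Ridout}. In higher dimension, \cite{Chewi} proves query lower bounds for log-concave laws, but with queries to the density. Closer to our setting, \cite{ZJV} shows that the marginal probabilities of a binary vector are easily obtained from its generating polynomial, which is affine. For variables with more values, computing marginal probabilities from a circuit for this polynomial is \#P-hard \cite{AB,BZV}. We know of no published lower bound for the simulation of mgds. Since $P$ is affine, the binary case suggests that there might be no exponential one. Indeed, Proposition \ref{easy} simulates a subclass with $2^n-1$ free parameters with $O(n^2)$ queries on average, for fixed $\lambda$ and $\kappa$. Counting parameters therefore does not explain Theorem \ref{main}.

The plan is as follows. Section 2 recalls a mixture representation. Section 3 constructs the mgds that are hard to simulate. Section 4 gives the lower bound and its consequence for exact algorithms. Section 5 gives the upper bounds for small and for large $\lambda$. Appendix A contains the proofs in the order of the statements, except that Theorem \ref{main} is deduced last.

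\section{Multivariate gamma distributions as mixtures}

As in \cite{BP}, Taylor's formula at $-a=(-a_1,\ldots,-a_n)$ gives
\begin{equation}
P(\theta)=p_{[n]}(\theta+a)^{[n]}\{1-R(z)\},\qquad z_i=\frac1{\theta_i+a_i},\qquad R(z)=\sum_{|T|\geqslant2}r_Tz^T.
\label{taylor}
\end{equation}
The numbers $\tb_S$ can be read from such an expansion at any point.

\begin{lemma}
\label{shift}
Suppose that $P(\theta)=p_{[n]}(\theta+c)^{[n]}A(z)$, where $c\in\mathbb R^n$, $z_i=1/(\theta_i+c_i)$, and $A$ is affine with $A(0)=1$. Then $a_i=c_i+[z_i]A$, and $\tb_S=[z^S](-\log A)$ for $|S|\geqslant2$.
\end{lemma}

The next representation is essentially contained in \cite{B03,B06}; for determinants, see also \cite{MR}. We include a short proof by the usual induction for hard-core lattice gases \cite{SS}.

\begin{proposition}
\label{mixture}
Let $P\in\I_n$. For $\alpha\in\mathbb N^n$, put $\nu_\alpha=a^{-\alpha}[z^\alpha]\{-\log(1-R)\}$. Let $\nu(S)$ be the sum of the $\nu_\alpha$ over the $\alpha$ with support $S$. The $\nu_\alpha$ are non-negative and summable, and for $\theta\in[0,\infty)^n$,
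\begin{equation}
\frac1{P(\theta)}=w^{[n]}\exp\Big\{\sum_\alpha\nu_\alpha(w^\alpha-1)\Big\},\qquad w_i=\frac{a_i}{a_i+\theta_i}.
\label{levy}
\end{equation}
Moreover,
\begin{equation}
\log(p_Ta^T)=\sum_{S\cap T\neq\varnothing}\nu(S),\qquad a_ip_i=1+\sum_\alpha\alpha_i\nu_\alpha.
\label{hit}
\end{equation}
\end{proposition}

By (\ref{levy}), $\bg_{(P,\lambda)}$ is the law of a vector with conditionally independent coordinates
\begin{equation}
X_i\sim\gamma_{(1/a_i,\lambda+N_i)},\qquad N=\sum_\alpha V_\alpha\alpha,\qquad V_\alpha\sim\mathcal P(\lambda\nu_\alpha)\text{ independent}.
\label{XN}
\end{equation}
On $\I_n(\kappa)$, formula (\ref{hit}) gives the bound $1-p_{i,j}/(p_ip_j)\leqslant1-1/\kappa$ on the correlations, as well as
\begin{equation}
\sum_S|S|\,\nu(S)=\sum_i\log(a_ip_i)\leqslant n\log\kappa.
\label{budget}
\end{equation}

When $R$ has no negative coefficient, the method for binary vectors applies.

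\begin{proposition}
\label{easy}
There is an algorithm which, for every $P\in\I_n(\kappa)$ with all $r_T\geqslant0$, simulates $\bg_{(P,\lambda)}$ exactly and makes at most $n+1+\lambda(\kappa-1)n^2/2$ queries on average.
\end{proposition}

For $|T|=2,3$ we have $r_T=\tb_T$, so negative coefficients first occur in dimension $4$. The hard examples must use them.

\section{A family of multivariate gamma distributions}

\subsection{The polynomial associated with a matrix}

Fix $\kappa>1$, and fix $s\in(0,1/2]$ with $(1-s^2)^{-2}\leqslant\kappa$. Let $m,L$ be positive integers. We use $n_0=1+2mL$ coordinates, indexed by $0$ and by the triples $(j,l,\pm)$ with $j\in[m]$ and $l\in[L]$. Put
\[
z_i=\frac1{1+\theta_i},\qquad u_j=s\prod_{l=1}^Lz_{j,l,+},\qquad v_j=s\prod_{l=1}^Lz_{j,l,-},\qquad D(z)=\prod_{j=1}^m(1-u_jv_j).
\]
For a real matrix $M=(M_{xy})$ indexed by $x,y\in\{0,1\}^m$, define
\[
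F_M(z)=\frac1{D(z)}\sum_{x,y}M_{xy}u^xv^y,\qquad A_M(z)=D(z)\{1-z_0F_M(z)\}.
\]
The polynomial $A_M$ is affine and $A_M(0)=1$. If $F_M(\one)\neq1$, we obtain an affine polynomial with constant term $1$,
\begin{equation}
P_M(\theta)=\frac{A_M(z)}{A_M(\one)}\prod_i(1+\theta_i).
\label{PM}
\end{equation}

For $d\in\{-1,0,1\}^m$, the \emph{diagonal} $d$ is the set of positions $(x,y)$ with $x-y=d$, and $J_d$ is its indicator matrix. A \emph{reading} of $M$ returns either one number $\xi^{\top}M\zeta$, for chosen real vectors $\xi,\zeta$, or all the entries of $M$ on one chosen diagonal. Writing $x\wedge y$ for the coordinatewise minimum and $|x|=\sum_jx_j$, we also put
\[
f_{xy}(M)=\sum_{t\in\{0,1\}^m,\ t\leqslant x\wedge y}M_{x-t,\,y-t}.
\]

\begin{proposition}
\label{family}
\emph{(i)} If all $f_{xy}(M)$ are non-negative, then $F_M$ has non-negative coefficients. If in addition $F_M(\one)\leqslant s^2$, then $P_M\in\I_{n_0}(\kappa)$.

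\emph{(ii)} For any $M$ with $F_M(\one)\neq1$, any $q$ successive queries to $P_M$ can be answered from at most $1+4q$ readings of $M$.
\end{proposition}

\subsection{A random choice of the matrix}

The factor $1-u_jv_j$ adds the same random amount to the shapes in the groups $(j,\cdot,+)$ and $(j,\cdot,-)$. A sample can therefore reveal the difference $x-y$, whose law depends on sums of $M$ along diagonals. We plant a sparse set of diagonals under Gaussian noise. The noise is exponentially larger than the signal in each entry, but it largely cancels in these sums.

Let $\lambda_-=\min(1,\lambda)$ and $\lambda_+=\max(1,\lambda)$, and put
\[
\omega=\frac{1+2s+(\sqrt2-1)s^2}{(1+s)^2}<1,\qquad\eta=\omega^{m/5},\qquad
\tau=\frac{s^2}{2\lambda_+\eta^2}\Big(\frac{1-s}{1+s}\Big)^m.
\]
Let $H$ contain each point of $\{-1,0,1\}^m$ independently with probability $\eta^2$, and let $J_H=\sum_{d\in H}J_d$. Let $G$ be a matrix of independent standard normal entries, independent of $H$. With $M^\circ_{xy}=(\sqrt2-1)^{|x\wedge y|}$, we take
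\begin{equation}
M=M'+M'',\qquad M'=\tau J_H,\qquad M''=\tau\eta^{-2}(G+3\sqrt m\,M^\circ).
\label{M}
\end{equation}
The deterministic term $M^\circ$ restores infinite divisibility. We call $(H,G)$ \emph{good} if
\[
f_{xy}(M'')\geqslant0\text{ for all }x,y,\qquad F_{M'}(\one)\geqslant\frac{s^2}{4\lambda_+},\qquad F_M(\one)\leqslant\frac{s^2}{\lambda_+}.
\]

Fix $\delta\in(0,1/2)$ with $2^\delta\delta^{-\delta}(1-\delta)^{\delta-1}\leqslant\omega^{-1/5}$, and take $L=\lceil48\lambda_+/\delta\rceil$. For $X\in\mathbb R^{n_0}$, let $\widehat d_j$ be a point of $\{-1,0,1\}$ nearest to
\[
Y_j=\frac1L\sum_{l=1}^L(X_{j,l,+}-X_{j,l,-}).
\]
Let $\mathcal B(X)$ be the set of $d\in\{-1,0,1\}^m$ that differ from $\widehat d$ in at most $\delta m$ places. By the entropy bound for binomial sums, $|\mathcal B(X)|\leqslant1/\eta$.

\begin{proposition}
\label{visible}
There is $m_0$, depending only on $\kappa$, such that for $m\geqslant m_0$ the pair $(H,G)$ is good with probability at least $1-\eta$. For each good pair, $P_M\in\I_{n_0}(\kappa)$, and $X\sim\bg_{(P_M,\lambda)}$ satisfies
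\[
\Prob\{\mathcal B(X)\cap H\neq\varnothing\}\geqslant s^2\lambda_-/11.
\]
\end{proposition}

\section{The lower bound}

It remains to show that few readings cannot find a point of $H$. We use the inner product $\langle\Phi,\Psi\rangle=\sum_{x,y}\Phi_{xy}\Psi_{xy}$ and its norm $\|\Phi\|_2$.

\begin{lemma}
\label{rank}
Let $q\geqslant1$ be an integer and $\Phi=\Phi_1+\Phi_2$. Suppose that $\Phi_1$ has rank at most $q$, and that $\Phi_2$ is supported on at most $q$ diagonals, all different from $d$. Then $|\langle\Phi,J_d\rangle|\leqslant\sqrt3\,q\|\Phi\|_2$.
\end{lemma}

Hiding a signal in a Gaussian matrix is a standard way to handle adaptive linear queries, see \cite{SER,KW}. The likelihood ratio argument for the next lemma follows the adaptive composition argument of differential privacy, see \cite{FZ}.

\begin{lemma}
\label{search}
Let $H$ contain each point of $\{-1,0,1\}^m$ independently with probability $h\leqslant1/2$, let $G$ be as above, and let $3q^2\leqslant\sigma^2$. For any adaptive randomized procedure making at most $q$ readings of $J_H+\sigma G$, the probability that it reads a diagonal belonging to $H$ is at most
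\[
6hq+3^m\exp\{-\sigma^2/(24q^2)\}.
\]
\end{lemma}

Taking $k$ independent copies of the construction gives the following theorem.

\begin{theorem}
\label{lower}
For each $\kappa>1$ there is $c_0\in(0,1)$ with the following property. Let $\lambda>0$, and let $k\geqslant1$ and $m\geqslant1/c_0$ be integers with $km\lambda_+\leqslant c_0n$. Every algorithm making at most $e^{c_0m}$ queries has error at least
\[
1-e^{-c_0k\lambda_-}-ke^{-c_0m}
\]
on $\I_n(\kappa)$.
\end{theorem}

This explains the two sides of $\min(\lambda,1/\lambda)$. For large $\lambda$, about $\lambda$ coordinates are needed to see one symbol $d_j$. For small $\lambda$, about $1/\lambda$ copies are needed before one of them shows its signal. Against an exact algorithm, one copy is enough.

\begin{corollary}
\label{exact}
For each $\kappa>1$ there are $c,C>0$ such that, if $n\geqslant C\lambda_+$ and $\lambda\geqslant e^{-cn}$, every algorithm that is exact on $\I_n(\kappa)$ makes on average at least $e^{cn/\lambda_+}$ queries for some $P\in\I_n(\kappa)$.
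\end{corollary}

\section{Matching upper bounds}

The two algorithms of this section query only coefficients $p_T$.

\subsection{The case of small $\lambda$}

By (\ref{hit}) and M\"obius inversion, we have for $U\subset[j]$
\begin{equation}
\sum_{S:\,S\cap[j]=U}\nu(S)=\sum_{U'\subset U}(-1)^{|U\sm U'|}\log\frac{p_{[n]}a^{[n]}}{p_{[j]\sm U'}\,a^{[j]\sm U'}}.
\label{moebius}
\end{equation}
This leads to the following algorithm.

\begin{algorithm}
\label{algo}
Simulation of $\bg_{(P,\lambda)}$ for $P\in\I_n$
\begin{enumerate}
\item Compute $a$ from $n+1$ coefficients. Simulate $V\sim\mathcal P\big(\lambda\log(p_{[n]}a^{[n]})\big)$.
\item Simulate $V$ independent sets $S$ with probabilities proportional to $\nu(S)$. For each of them, use (\ref{moebius}) to decide successively whether $1,2,\ldots,n$ belong to $S$.
\item For each of these sets $S$, query the $p_T$ with $T\supset\overline S$, and simulate a vector $\alpha$ with support $S$ with probability $\nu_\alpha/\nu(S)$.
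\item Let $N$ be the sum of these vectors. Simulate independently $X_i\sim\gamma_{(1/a_i,\lambda+N_i)}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{small}
Algorithm \ref{algo} is exact. If it is stopped whenever it would need more than $2(n+1)\kappa^{\lambda n/\varepsilon}$ queries, its error on $\I_n(\kappa)$ is at most $\varepsilon$.
\end{theorem}

\subsection{The case of large $\lambda$}

For large $\lambda$, the coefficients of high degree have little influence on the law.

\begin{proposition}
\label{stability}
Let $\lambda\geqslant8$, and let $P,P'\in\I_n(\kappa)$ have coefficients $p_T,p'_T$, with $p_i=p'_i=1$ for all $i$. Then
\[
\dtv\big(\bg_{(P,\lambda)},\bg_{(P',\lambda)}\big)\leqslant\kappa\lambda n\Big\{\sum_{|T|\geqslant2}(p_T-p'_T)^2\Big(\frac{4\kappa^2}\lambda\Big)^{|T|}\Big\}^{1/2}.
\]
\end{proposition}

Querying all coefficients of low degree would lose a factor $\log\lambda$ in the exponent. We avoid this loss by sampling them, in the spirit of Maurey's empirical method \cite{Pisier}.

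\begin{theorem}
\label{large}
Let $\kappa>1$, $0<\varepsilon<1$, $n\geqslant2$ and $\lambda\geqslant8$. There is a family $\mathcal F$ of at most $Cn^{13}e^{8\kappa^2n/\lambda}$ subsets of $[n]$, with $C$ depending only on $\kappa$ and $\varepsilon$, such that any $P,P'\in\I_n(\kappa)$ with $p_T=p'_T$ for all $T\in\mathcal F$ satisfy $\dtv(\bg_{(P,\lambda)},\bg_{(P',\lambda)})\leqslant\varepsilon$. Consequently $\mathcal Q_{\kappa,\varepsilon}(n,\lambda)\leqslant|\mathcal F|$.
\end{theorem}

\begin{remark}
A multifactor gamma vector is the sum of an mgd vector and of independent gamma coordinates with scales $p_i$ \cite[Proposition 1]{BP}. The upper bounds extend to these laws with $n$ more queries. The lower bounds apply to any algorithm that handles all of them, since mgds are a special case.
\end{remark}

\begin{remark}
The lower bounds hold a fortiori on $\I_n$, but the upper bounds use $\kappa$. When $\lambda$ varies with $n$, we do not know whether the exponent in (\ref{mainbound}) remains correct on all of $\I_n$.
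\end{remark}

\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{shift}]
Put $t_i=1/\theta_i$, so that $z_i=t_i/(1+c_it_i)$. Then
\[
1-\sum_{T\neq\varnothing}\tp_Tt^T=\frac{t^{[n]}P(\theta)}{p_{[n]}}=A(z)\prod_i(1+c_it_i).
\]
By (\ref{bS}), $\tb_S$ is the coefficient of $t^S$ in minus the logarithm of the left side. Modulo $t_1^2,\ldots,t_n^2$ we have $z_i=t_i$ and $\log(1+c_it_i)=c_it_i$. Both assertions follow, the first because $\tb_{\{i\}}=-a_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mixture}]
Let $A=1-R$, and let $A_T$ be obtained from $A$ by setting $z_j=0$ for $j\notin T$. By Lemma \ref{shift}, $A=\prod_{|S|\geqslant2}(1-\tb_Sz^S)$ modulo $z_1^2,\ldots,z_n^2$. Since $A$ is affine, $A_T$ is the sum of $\prod(-\tb_Sz^S)$ over all families of disjoint sets $S\subset T$ with $|S|\geqslant2$. Hence, for $i\in T$,
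\[
\frac{A_T}{A_{T\sm\{i\}}}=1-\sum_{i\in S\subset T,\ |S|\geqslant2}\tb_Sz^S\frac{A_{T\sm S}}{A_{T\sm\{i\}}}.
\]
Each ratio on the right is a product of ratios $A_{U\sm\{j\}}/A_U$ with $|U|<|T|$. By induction on $|T|$, the series $\log(A_{T\sm\{i\}}/A_T)$ has non-negative coefficients. Telescoping gives $\nu_\alpha\geqslant0$.

Since $P>0$ on $[0,\infty)^n$, the polynomial $t\mapsto A(t/a_1,\ldots,t/a_n)$ is positive on $[0,1]$. By Pringsheim's theorem, $\sum\nu_\alpha t^{|\alpha|}$ has radius of convergence greater than $1$. Now (\ref{taylor}) and $P(0)=1$ give (\ref{levy}).

Let $\theta_i\to\infty$ for $i\in T$, with $\theta_i=0$ otherwise. Then $P(\theta)w^{[n]}\to p_Ta^T$, which proves the first part of (\ref{hit}). Differentiating (\ref{levy}) at $0$ proves the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{easy}]
The first $n+1$ queries give $p_{[n]}$, $a$ and $R(1/a)=1-1/(p_{[n]}a^{[n]})$, where division is coordinatewise. The generating function of $N$ in (\ref{XN}) is proportional to $\{1-R(w/a)\}^{-\lambda}$. Thus $N$ is the sum of a negative binomial number $K$ of independent vectors $\one_T$, where $T$ has probability proportional to $r_Ta^{-T}$. By (\ref{taylor}), for $U\subset[j]$,
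\[
\sum_{T:\,T\cap[j]=U}r_Ta^{-T}=1_{\{U=\varnothing\}}-\frac{\partial^{[j]\sm U}P(-a_1,\ldots,-a_j,0,\ldots,0)}{p_{[n]}\,a^U\,a^{[n]\sm[j]}}.
\]
So each $T$ can be simulated, one element at a time, with $n$ queries. Finally, $|T|\geqslant2$ and (\ref{hit}) give $2\E K\leqslant\sum_i\E N_i\leqslant\lambda n(\kappa-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{family}]
(i) In the term $u^xv^y/D$, write $(1-u_jv_j)^{-1}=1+u_jv_j(1-u_jv_j)^{-1}$ for every $j$ with $x_j=y_j=0$. Collecting terms, we get
\begin{equation}
F_M=\sum_{x,y}f_{xy}(M)\,u^xv^y\prod_{j:\,(x_j,y_j)\neq(0,0)}\frac1{1-u_jv_j}.
\label{positive}
\end{equation}
So $F_M$ and $-\log A_M$ have non-negative coefficients. Suppose that $\varrho=F_M(\one)\leqslant s^2$. Then $A_M>0$ on $[0,1]^{n_0}$, and $p_T=A_M(\one_{\overline T})/A_M(\one)>0$. Lemma \ref{shift} with $c=\one$ gives $\tb_S\geqslant0$ for $|S|\geqslant2$, and $a_i\leqslant1$.

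By (\ref{PM}), $p_i=1-(\partial\log A_M/\partial z_i)(\one)$. Hence $p_0=1/(1-\varrho)\leqslant\kappa$. For $i\neq0$, the logarithmic derivative in $z_i$ at $\one$ of each non-zero term of (\ref{positive}) is at most $1/(1-s^2)$. Therefore
\[
p_i\leqslant1+\frac{s^2}{1-s^2}+\frac{\varrho}{(1-\varrho)(1-s^2)}=\frac1{(1-s^2)(1-\varrho)}\leqslant\kappa.
\]

(ii) One reading, with $\xi_x=\zeta_x=s^{|x|}$, gives $A_M(\one)$. Put
\[
U_x^\pm(\theta)=s^{|x|}\prod_{j:\,x_j=0}\ \prod_{l=1}^L(1+\theta_{j,l,\pm}).
\]
Then $A_M(\one)P_M+\sum_{x,y}M_{xy}U_x^+U_y^-$ is a polynomial that does not depend on $M$. The polynomials $U_x^+$ and $U_y^-$ involve disjoint sets of variables. So every derivative of the sum at a complex point has the form $\xi^\top M\zeta$ with known complex vectors $\xi,\zeta$. Four real readings determine it.

For queries of the second kind, apply Lemma \ref{shift} to
\[
-\log A_M=-\log D+\sum_{k\geqslant1}(z_0F_M)^k/k.
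\]
If $0\notin S$, then $\tb_S$ does not depend on $M$. If $0\in S$, then $\tb_S=[z^{S\sm\{0\}}]F_M$. By (\ref{positive}), this is $s^{|x|+|y|}f_{xy}(M)$ if $z^{S\sm\{0\}}$ is proportional to some $u^xv^y$, and is zero otherwise. Reading the diagonal $x-y$ determines it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{visible}]
\textbf{First step: the signal.} Let $\pi$ be the product law on $\{-1,0,1\}^m$ whose factors give mass $s/(1+s)^2$ to each of $\pm1$ and mass $(1+s^2)/(1+s)^2$ to $0$. These masses are at most $\omega$, and
\[
F_{M'}(\one)=\frac{s^2}{2\lambda_+}\cdot\frac{\pi(H)}{\eta^2}.
\]
The variable $\pi(H)$ has mean $\eta^2$ and variance at most $\eta^2\omega^m=\eta^7$. By Chebyshev's inequality, $\lambda_+F_{M'}(\one)/s^2$ lies in $[1/4,3/4]$, except with probability at most $4\eta^3$.

\textbf{Second step: the noise.} The variable $f_{xy}(G)$ is centred normal with standard deviation $2^{|x\wedge y|/2}$. By the binomial theorem, this number equals $f_{xy}(M^\circ)$. So, except with probability at most $2\cdot4^me^{-9m/2}$, we have for all $x,y$
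\[
0\leqslant f_{xy}(M'')\leqslant6\sqrt m\,\tau\eta^{-2}f_{xy}(M^\circ).
\]
Since $F_{M^\circ}(\one)=\eta^5\{(1+s)/(1-s)\}^m$, formula (\ref{positive}) then gives
\[
F_{M''}(\one)\leqslant3\sqrt m\,\eta\,s^2/\lambda_+.
\]
For large $m$ we have $3\sqrt m\,\eta\leqslant1/4$. The two exceptional probabilities then also add up to at most $\eta$, because $4e^{-9/2}<\sqrt2-1<\omega$. This proves the first assertion. For a good pair, Proposition \ref{family}(i) gives $P_M\in\I_{n_0}(\kappa)$.

\textbf{Third step: the sample.} Fix a good pair and let $\varrho=F_M(\one)$. We have
\[
P_M^{-\lambda}=\Big(\prod_iz_i^\lambda\Big)\Big(\frac{D(\one)}{D}\Big)^\lambda\Big(\frac{1-\varrho}{1-z_0F_{M'}-z_0F_{M''}}\Big)^\lambda,
\]
and both $F_{M'}$ and $F_{M''}$ have non-negative coefficients. Expanding the last factor writes $\bg_{(P_M,\lambda)}$ as a mixture. By Bernoulli's inequality, $(1-\varrho)^\lambda\geqslant(1-s^2/\lambda_+)^{\lambda_+}\geqslant3/4$. So the component coming from the term $\lambda z_0F_{M'}$ has weight
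\[
\lambda(1-\varrho)^\lambda F_{M'}(\one)\geqslant\tfrac3{16}s^2\lambda_-.
\]
Its Lt is proportional to $(\prod_iz_i^\lambda)\,z_0\,D^{-\lambda-1}\sum_{x-y\in H}u^xv^y$.

This component is obtained as follows. First draw a pair $(x,y)$ with $d=x-y\in H$. Draw independent negative binomial variables $t_j$ with mean $(\lambda+1)s^2/(1-s^2)\leqslant(\lambda+1)/3$. Then draw independently
\[
X_0\sim\gamma_{(1,\lambda+1)},\qquad X_{j,l,+}\sim\gamma_{(1,\lambda+x_j+t_j)},\qquad X_{j,l,-}\sim\gamma_{(1,\lambda+y_j+t_j)}.
\]
Given $(x,y,t)$, the variable $Y_j$ has mean $d_j$ and variance $(2\lambda+x_j+y_j+2t_j)/L$. Hence
\[
\E(Y_j-d_j)^2\leqslant\frac{8(\lambda+1)}{3L}\leqslant\frac{6\lambda_+}L,\qquad
\Prob(\widehat d_j\neq d_j)\leqslant\frac{24\lambda_+}L\leqslant\frac\delta2.
\]
By Markov's inequality, $d\in\mathcal B(X)$ with probability at least $1/2$ in this component. Since $3/32>1/11$, the proof is complete.
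\end{proof}

\begin{proof}[Proof of Lemma \ref{rank}]
Let $\mathcal D$ be the set of diagonals carrying $\Phi_2$, and let $I=\{x\in\{0,1\}^m:x-d\in\{0,1\}^m\}$. Join two distinct points $x,x'\in I$ if $x-x'+d\in\mathcal D$ or $x'-x+d\in\mathcal D$. All degrees are at most $2q$, so $I$ splits into at most $2q+1$ independent sets $K$.

For such a set, consider the square matrix $\Phi^K=(\Phi_{x,\,x'-d})_{x,x'\in K}$. Since $K$ is independent and $d\notin\mathcal D$, none of its entries lies on a diagonal of $\mathcal D$. So $\Phi^K$ is a submatrix of $\Phi_1$ and has rank at most $q$. The absolute value of its trace is at most the sum of its singular values, hence at most $\sqrt q\,\|\Phi^K\|_2$. Different sets $K$ use different rows, and therefore
\[
|\langle\Phi,J_d\rangle|=\Big|\sum_K\operatorname{tr}\Phi^K\Big|\leqslant\sqrt q\sum_K\|\Phi^K\|_2\leqslant\sqrt{q(2q+1)}\,\|\Phi\|_2.
\]
Finally, $q(2q+1)\leqslant3q^2$.
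\end{proof}

\begin{proof}[Proof of Lemma \ref{search}]
Fix $d$, and let $O_d$ be the event that the procedure asks for the diagonal $d$. Condition on the internal randomness of the procedure and on $H_0=H\sm\{d\}$. Let $\Prob_0$ and $\Prob_1$ be the conditional laws given, in addition, $d\notin H$ and $d\in H$. The matrix
\[
Z=(J_H+\sigma G-J_{H_0})/\sigma
\]
equals $G$ under $\Prob_0$ and $G+J_d/\sigma$ under $\Prob_1$.

If the procedure asks for $d$, stop it before it receives the answer. Regard the reading of a diagonal as a succession of readings of single entries. Orthonormalize the successive linear forms, discarding those in the span of the earlier ones. We obtain orthonormal matrices $E_1,\ldots,E_K$ and observations $g_t=\langle E_t,Z\rangle$. Here $E_t$ is a function of $g_1,\ldots,g_{t-1}$, the index $K\leqslant4^m$ is a stopping time, and $O_d$ is determined by $(g_1,\ldots,g_K)$.

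Put $\mu_t=\langle E_t,J_d\rangle/\sigma$. Orthogonal components of a standard Gaussian vector are independent. Hence, by induction on $t$, the law of $g_t$ given the past is $\mathcal N(0,1)$ under $\Prob_0$ and $\mathcal N(\mu_t,1)$ under $\Prob_1$. The logarithm of the likelihood ratio of the observations is therefore
\[
\ell=W+\frac12\sum_{t\leqslant K}\mu_t^2,\qquad W=\sum_{t\leqslant K}\mu_t(g_t-\mu_t).
\]

The matrix $\Phi=\sum_t\mu_tE_t$ lies in the span of the forms that were read, so Lemma \ref{rank} applies to it. Since $\langle\Phi,J_d\rangle=\sigma\sum\mu_t^2$ and $\|\Phi\|_2^2=\sum\mu_t^2$, on every run we have
\[
\sum_t\mu_t^2\leqslant B:=3q^2/\sigma^2\leqslant1.
\]
For every real $c$, the variable $\exp(cW-\frac12c^2\sum\mu_t^2)$ has mean $1$ under $\Prob_1$. Taking $c=1/(2B)$ gives $\Prob_1(\ell>1)\leqslant\Prob_1(W>1/2)\leqslant e^{-1/(8B)}$. Consequently
\[
\Prob_1(O_d)\leqslant e\,\Prob_0(O_d)+e^{-1/(8B)}.
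\]
The event $d\in H$ is independent of $H_0$ and of the internal randomness. Averaging, we get
\[
\Prob(O_d,\ d\in H)\leqslant\frac{eh}{1-h}\Prob(O_d)+e^{-1/(8B)}.
\]
Sum over $d$, and use $\sum_d\Prob(O_d)\leqslant q$ and $e/(1-h)<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
All conditions on $c_0$ below depend only on $\kappa$. Since $m\geqslant1/c_0$, taking $c_0$ small also makes $m$ large. We have $n_0\leqslant3mL\leqslant147m\lambda_+/\delta$, so $kn_0\leqslant n$ if $c_0\leqslant\delta/147$.

Take independent copies $(H_r,G_r)$, $r\in[k]$, and the corresponding matrices $M_r$ of (\ref{M}). Almost surely $F_{M_r}(\one)\neq1$. Let $P$ be the product of the $P_{M_r}$, in disjoint blocks of variables, and of $1+\theta_i$ for each remaining coordinate. The numbers $a_i$ and $p_i$ of $P$ are those of its factors. By Lemma \ref{shift}, for $|S|\geqslant2$, the number $\tb_S$ is that of a factor if $S$ lies in one block, and is zero otherwise. So $P\in\I_n(\kappa)$ when all the pairs are good. Also, a query to $P$ can be answered from at most one query to each factor.

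Consider an algorithm with error $\varepsilon$ and at most $1/\eta$ queries. On polynomials outside the class, let it output $0$ if it is undefined or tries to exceed this budget. Run it on the random polynomial $P$, and let $X^{(r)}$ be block $r$ of the output. Let $\mathcal E$ be the event that $\mathcal B(X^{(r)})\cap H_r\neq\varnothing$ for some $r$. The blocks are independent under $\bg_{(P,\lambda)}$, so Proposition \ref{visible} gives
\begin{equation}
\Prob(\mathcal E)\geqslant1-e^{-ks^2\lambda_-/11}-\varepsilon-k\eta.
\label{success}
\end{equation}

For a bound in the other direction, fix $r$ and condition on the other copies. We do not condition on goodness. By Proposition \ref{family}(ii), the algorithm can be run with at most $1+4/\eta$ readings of $M_r$. By (\ref{M}), these are equivalent to the same readings of $J_{H_r}+\eta^{-2}G_r$. After the run, read all the diagonals in $\mathcal B(X^{(r)})$. This procedure makes at most $6/\eta$ readings. For large $m$, Lemma \ref{search} with $h=\eta^2$ and $\sigma=\eta^{-2}$ gives
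\[
\Prob\{\mathcal B(X^{(r)})\cap H_r\neq\varnothing\}\leqslant36\eta+3^m\exp\{-1/(864\eta^2)\}\leqslant37\eta.
\]
Hence $\Prob(\mathcal E)\leqslant37k\eta$, and (\ref{success}) yields
\[
\varepsilon\geqslant1-e^{-ks^2\lambda_-/11}-38k\eta.
\]
It remains to take $c_0\leqslant s^2/11$ so small that $38\,\omega^{m/5}\leqslant e^{-c_0m}$ for all $m\geqslant1/c_0$. This also ensures $e^{c_0m}\leqslant1/\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
Put $n'=n/\lambda_+$, $k=1$ and $m=\lfloor c_0n'\rfloor$. For large $C$ we have $m\geqslant1/c_0$. Let $\overline q$ be the supremum over $\I_n(\kappa)$ of the mean number of queries. Stop the algorithm whenever it would exceed $e^{c_0m}$ queries. By Markov's inequality, its error is then at most $\overline qe^{-c_0m}$. Theorem \ref{lower} gives
\[
\overline q\geqslant(1-e^{-c_0\lambda_-})e^{c_0m}-1\geqslant\tfrac12c_0\lambda_-e^{c_0^2n'-1}-1.
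\]
Take $c=c_0^2/3$. The hypothesis on $\lambda$ implies $\lambda_-\geqslant e^{-cn'}$, so $\overline q>e^{cn'}$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
By (\ref{hit}), the total mass of $\nu$ is $\log(p_{[n]}a^{[n]})$. The coefficients queried in step 3 determine $\tp_U$ and $\tb_U$ for $U\subset S$. They therefore determine the polynomial $A_S$ in the proof of Proposition \ref{mixture}, and all $\nu_\alpha$ with support $S$. Thus the algorithm can be carried out, and it is exact by (\ref{XN}).

Given $S\cap[j-1]=U$, the probability that $j\notin S$ is the ratio of the sums (\ref{moebius}) for $(j,U)$ and for $(j-1,U)$. The numerator costs $2^{|U|}$ queries. The denominator is known from the preceding stage, possibly after a subtraction. So a set $S$ costs at most $(n+1)2^{|S|}$ queries in steps 2 and 3 together.

Let $K$ be the total size of the $V$ sets. They are non-empty, so the total cost is at most $(n+1)(1+2^K)\leqslant2(n+1)e^K$. By (\ref{budget}), $\E K\leqslant\lambda n\log\kappa$. Hence $K>\varepsilon^{-1}\lambda n\log\kappa$ with probability at most $\varepsilon$.
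\end{proof}

\begin{proof}[Proof of Proposition \ref{stability}]
If $\varphi$ is the Lt of a finite signed measure on $[0,\infty)^n$, let $\|\varphi\|$ be the total variation norm of that measure. This norm is submultiplicative, is unchanged by $\theta\mapsto r\theta$ for $r>0$, and equals $1$ for a probability. Put
\[
\beta=\frac{4\kappa^2}\lambda,\qquad\Delta=P'-P,\qquad\Sigma^2=\sum_{|T|\geqslant2}(p_T-p'_T)^2\beta^{|T|},\qquad\vartheta=\sum_i\theta_i\frac{\partial}{\partial\theta_i}.
\]

\textbf{First step.} Let $g(\theta)=\prod_i(1+\theta_i/c_i)^{-\lambda/2}$ with $0<c_i\leqslant\kappa$, and let $\psi$ be the density with Lt $g$. It vanishes on the boundary of the orthant. Integration by parts shows that $\theta^Tg(\theta)$ is the Lt of
\[
\psi(x)\prod_{i\in T}\Big(\frac{\lambda/2-1}{x_i}-c_i\Big).
\]
Under $\psi$, the factors of this product are independent and centred, with variances $c_i^2/(\lambda/2-2)\leqslant\beta$. So the products for different $T$ are orthogonal. The polynomial $\Delta$ has no term of degree less than $2$, and the Cauchy--Schwarz inequality gives, for $0<r\leqslant1$,
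\begin{equation}
\|\Delta(r\theta)g(\theta)\|\leqslant r^2\Sigma,\qquad\|(\vartheta\Delta)(r\theta)g(\theta)\|\leqslant nr^2\Sigma.
\label{smooth}
\end{equation}

\textbf{Second step.} By (\ref{levy}),
\[
\vartheta\log P=\sum_i(1-w_i)\Big(1+\sum_\alpha\alpha_i\nu_\alpha w^\alpha\Big).
\]
Hence (\ref{hit}) gives $\|\vartheta\log P\|\leqslant2\kappa n$. We also have $\|1/P'\|=1$ and
\[
\log\frac{P'(\theta)}{P(\theta)}=\int_0^1\Big(\vartheta\log\frac{P'}P\Big)(r\theta)\frac{\mathrm dr}r
=\int_0^1\Big(\frac{\vartheta\Delta-\Delta\,\vartheta\log P}{P'}\Big)(r\theta)\frac{\mathrm dr}r.
\]
With (\ref{smooth}), this yields $\|g\log(P'/P)\|\leqslant\frac12(n+2\kappa n)\Sigma\leqslant2\kappa n\Sigma$.

\textbf{Third step.} Write
\[
P^{-\lambda}-(P')^{-\lambda}=\int_0^\lambda P^{-t}(P')^{-(\lambda-t)}\log(P'/P)\,\mathrm dt.
\]
One of $t$ and $\lambda-t$ is at least $\lambda/2$. By (\ref{levy}), $P^{-t}(P')^{-(\lambda-t)}$ is then $g$ times the Lt of a probability, where $c$ is the vector $a$ of $P$ or of $P'$. Its coordinates are at most $\kappa$ because $p_i=p_i'=1$. Thus $\|P^{-\lambda}-(P')^{-\lambda}\|\leqslant2\kappa\lambda n\Sigma$, and $\dtv$ is half of this norm.
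\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Let $\beta=4\kappa^2/\lambda$ and $Z=\sum_{|T|\geqslant2}\beta^{|T|}\leqslant\frac12(n\beta)^2e^{n\beta}$. Let $\E$ denote expectation over a set $T$, $|T|\geqslant2$, chosen with probability $\beta^{|T|}/Z$. For $S\neq\varnothing$, put
\[
\chi_S(T)=\max(|S\cap T|-1,0)/|S|\in[0,1].
\]
Define $t>0$ by $32\kappa^6(\log\kappa)^2n^6e^{n\beta}t=\varepsilon^2$, and let $q=\lceil2n/t^2\rceil$. Draw $q$ independent copies of $T$. Since $2\cdot4^ne^{-2qt^2}<1$, Hoeffding's inequality and a union bound show that some outcome $T_1,\ldots,T_q$ satisfies
\begin{equation}
\Big|\E\chi_S(T)\chi_{S'}(T)-\frac1q\sum_{j=1}^q\chi_S(T_j)\chi_{S'}(T_j)\Big|\leqslant t\qquad\text{for all }S,S'\neq\varnothing.
\label{empirical}
\end{equation}
Let $\mathcal F$ consist of these sets and of the singletons. It has the stated size.

Let $P,P'\in\I_n(\kappa)$ agree on $\mathcal F$, and let $\nu,\nu'$ be given by Proposition \ref{mixture}. A common rescaling of the coordinates preserves the class, the agreement and the distance. So we may assume $p_i=p_i'=1$. Then (\ref{hit}) gives
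\[
\log p_T=-\sum_S|S|\,\nu(S)\chi_S(T)\leqslant0,
\]
and similarly for $P'$. Put $e_S=|S|\{\nu(S)-\nu'(S)\}$, so that $\log(p'_T/p_T)=\sum_Se_S\chi_S(T)$. This sum vanishes at every $T_j$, and $\sum_S|e_S|\leqslant2n\log\kappa$ by (\ref{budget}). Since $p_T,p'_T\leqslant1$, expanding the square and using (\ref{empirical}) gives
\[
\E(p_T-p'_T)^2\leqslant\E\Big(\sum_Se_S\chi_S(T)\Big)^2\leqslant(2n\log\kappa)^2t.
\]
By Proposition \ref{stability}, the square of the distance is at most $\kappa^2\lambda^2n^2Z(2n\log\kappa)^2t\leqslant\varepsilon^2$.

The algorithm queries the $p_T$ with $T\in\mathcal F$. It then chooses some $P'\in\I_n(\kappa)$ with these coefficients, and simulates $\bg_{(P',\lambda)}$ by (\ref{XN}). The choice can be made measurably because $\I_n(\kappa)$ is semialgebraic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from Theorem \ref{small} for $\lambda\leqslant1$, from Theorem \ref{large} for $\lambda\geqslant8$, and from reading all $2^n-1$ coefficients for $1<\lambda<8$.

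For the lower bound, put $\lambda_*=\min(\lambda,1/\lambda)=\lambda_-/\lambda_+$ and
\[
k=\Big\lceil\frac1{c_0\lambda_-}\log\frac3{1-\varepsilon}\Big\rceil,\qquad m=\Big\lfloor\frac{c_0n}{k\lambda_+}\Big\rfloor.
\]
Then $m\geqslant2c_1n\lambda_*-1$ for some $c_1>0$ depending only on $\kappa$ and $\varepsilon$.

Suppose first that $n\lambda_*\geqslant C_1\log n$, with $C_1$ large in terms of $\kappa$ and $\varepsilon$. Then $m\geqslant\max(1/c_0,\,c_1n\lambda_*)$, so $k\leqslant n$ and $ke^{-c_0m}\leqslant(1-\varepsilon)/3$. By Theorem \ref{lower}, an algorithm with at most $e^{c_0m}$ queries has error at least $1-\frac23(1-\varepsilon)>\varepsilon$. Hence $\mathcal Q_{\kappa,\varepsilon}(n,\lambda)\geqslant e^{cn\lambda_*}$ with $c=c_0c_1$.

If $n\lambda_*<C_1\log n$, the left side of (\ref{mainbound}) is at most $1$ once $C\geqslant cC_1$. At least one query is needed, because $p_1$ can be arbitrarily large and no single law is within $\varepsilon<1$ of all the laws $\gamma_{(p_1,\lambda)}$.
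\end{proof}

\end{document}
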